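# A Short Proof of the Information Theoretical Cost Bound for Decision Trees

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Lower bounds of cost make it practical to search for an optimal probabilistic decision tree. For finitely many states, unit-time $b$-ary tests and Hamming loss, Ohta and Kanaya bounded the weighted sum of expected test time and expected loss by an explicit entropy formula. Their proof uses seven lemmas and a theorem on concave cost network flows. This paper proves the same bound by truncating and sorting leaf depths and then applying the source coding inequality once. The same argument shows that the formula is the exact minimum of their entropy relaxation. With Huffman length in place of entropy, it gives the best bound that does not depend on the available tests.

## 1. Introduction

A probabilistic decision tree identifies an unknown state by a sequence of noisy tests. Further tests may reduce the probability of error, but they take time. The cost of a tree is therefore commonly measured by a weighted sum of the two quantities.

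Ohta and Kanaya (1) minimized this cost by a branch-and-bound algorithm. Their main theorem, Theorem 2 of Ref. (1), supplies the lower bound that the algorithm needs. They first replace the expected test time by the entropy of the leaf that is reached. This leads to a concave minimization, which they solve with Zangwill's theorem on network flows (2) and a series of rerouting arguments.

Later work offers a second route. Ho and Yeung (3) found the distribution of least entropy within a given variational distance of a fixed distribution. Horodecki, Oppenheim and Sparaciari (4) and Hanson and Datta (5) showed that it majorizes every distribution within that distance. The cost bound can be deduced from these results, as outlined in Sect. 4. This route also introduces entropy first and must then minimize it.

This paper introduces entropy last. Until then the cost is estimated through leaf depths, and the only optimization needed is sorting. The ingredients are familiar from source coding. Minimizing length plus weighted distortion separately for each source value is the encoding rule of entropy-constrained quantization, as in Chou, Lookabaugh and Gray (6). Giving shorter words to more probable symbols is the exchange argument used by Huffman (7). The closest structural result is that of Kostina, Polyanskiy and Verdú (8, Sect. II-A), for codes with errors and without the prefix condition. Their optimal code sends the least probable symbols to the word of the most probable one. The contribution here is to combine these ideas into a direct proof of the decision tree bound.

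## 2. Preliminaries

The unknown state $U$ takes values in $\{1,\dots,K\}$ with distribution $\boldsymbol Q$. The states are numbered so that
$$Q(1)\ge Q(2)\ge\cdots\ge Q(K)\ge 0 .$$
A decision tree is a finite $b$-ary tree, $b\ge2$, with a test at each internal node and an action at each leaf. The random test outcomes determine a path from the root to a leaf. Let $A$ be the action at that leaf.

*Assumptions:* (1) Each test takes unit time. (2) The actions are $1,\dots,K$, and the loss $d(k;a)$ is $0$ for $k=a$ and $1$ for $k\ne a$.

Both assumptions are made in Ref. (1). Its further conditions on the independence and repetition of tests are not needed here, and the leaves need not carry optimal actions.

For a weight $\rho>0$, the tree cost is
$$C=W+\rho D,$$
where $W$ is the expected depth of the leaf reached and $D=E[d(U;A)]$.

*Definition:* For $1\le m\le K$, let $\varepsilon_m=\sum_{k>m}Q(k)$, and let $\boldsymbol Q_m$ be the distribution obtained by moving this tail mass to state 1:
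$$\boldsymbol Q_m=\bigl(Q(1)+\varepsilon_m,\ Q(2),\ \dots,\ Q(m)\bigr).$$
With $H$ denoting entropy to the base $b$, the Ohta–Kanaya bound is
$$G_\rho(\boldsymbol Q)=\min_{1\le m\le K}\bigl[H(\boldsymbol Q_m)+\rho\,\varepsilon_m\bigr].\tag{1}$$

We use the source coding inequality in its usual form. For a probability vector $\boldsymbol p=(p_1,\dots,p_m)$ and real numbers $\lambda_1,\dots,\lambda_m$,
$$\sum_{k=1}^m b^{-\lambda_k}\le1\quad\Longrightarrow\quad\sum_{k=1}^m p_k\lambda_k\ge H(\boldsymbol p).\tag{2}$$
The hypothesis, Kraft's inequality, holds when the $\lambda_k$ are the depths of distinct leaves of a $b$-ary tree. The standard proofs of both facts are recalled in the Appendix.

## 3. Lower Bound of Tree Cost

**Lemma 1:** Give each action $a$ a length $\ell(a)\in[0,\infty]$, with at least one length finite. Let $\lambda_1\le\cdots\le\lambda_K$ be these lengths in sorted order, and let $m$ be the largest index with $\lambda_m\le\lambda_1+\rho$. Then every random action $A$, however it depends on $U$, satisfies
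$$E\bigl[\ell(A)+\rho\,d(U;A)\bigr]\ \ge\ \sum_{k=1}^m Q_m(k)\lambda_k+\rho\,\varepsilon_m.\tag{3}$$

*Proof:* The quantity $\ell(A)+\rho\,d(U;A)$ equals $\ell(U)$ if $A=U$, and is at least $\lambda_1+\rho$ otherwise. Hence
$$
\begin{aligned}
E\bigl[\ell(A)+\rho\,d(U;A)\bigr]
&\ge\sum_{k=1}^K Q(k)\min\{\ell(k),\lambda_1+\rho\}\\
&\ge\sum_{k=1}^K Q(k)\min\{\lambda_k,\lambda_1+\rho\}\\
&=\sum_{k=1}^m Q(k)\lambda_k+(\lambda_1+\rho)\,\varepsilon_m .
\end{aligned}
$$
The second inequality sorts the finite numbers $c_k=\min\{\ell(k),\lambda_1+\rho\}$ into increasing order. It holds because exchanging a pair with $i<j$ and $c_i>c_j$ reduces the sum by $(Q(i)-Q(j))(c_i-c_j)\ge0$. The last line is the right side of Eq. (3), since $Q_m(1)=Q(1)+\varepsilon_m$. □

**Theorem 1** (Ohta and Kanaya): Under the assumptions of Sect. 2, every decision tree satisfies
$$C\ge G_\rho(\boldsymbol Q).$$

*Proof:* Let $\ell(a)$ be the least depth of a leaf labeled $a$, or $\infty$ if there is no such leaf. Then $W\ge E[\ell(A)]$, so Lemma 1 gives
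$$C\ge\sum_{k=1}^m Q_m(k)\lambda_k+\rho\,\varepsilon_m.\tag{4}$$
The numbers $\lambda_1,\dots,\lambda_m$ are finite, so they are depths of leaves. These leaves are distinct because their labels differ. By Eq. (2), the sum in Eq. (4) is at least $H(\boldsymbol Q_m)$. □

This completes the proof of the main theorem.

In Ref. (1), $G_\rho(\boldsymbol Q)$ is first defined by a minimization over conditional probabilities, and Eq. (1) is derived as its value. That identity, between Eqs. (11) and (12) there, follows from another choice of lengths.

**Theorem 2** (Ohta and Kanaya): For Hamming loss,
$$\min_P\bigl\{H(A)+\rho\,E[d(U;A)]\bigr\}=G_\rho(\boldsymbol Q),$$
where $P$ ranges over all conditional distributions of $A\in\{1,\dots,K\}$ given $U$.

*Proof:* Fix $P$ and put $\ell(a)=-\log_b\Pr\{A=a\}$. Infinite lengths occur with probability zero, so $E[\ell(A)]=H(A)$. Also $\sum_{k\le m}b^{-\lambda_k}\le\sum_a\Pr\{A=a\}=1$. Equations (3) and (2) now give
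$$H(A)+\rho\,E[d(U;A)]\ge H(\boldsymbol Q_m)+\rho\,\varepsilon_m\ge G_\rho(\boldsymbol Q).$$
For equality, take $m$ attaining the minimum in Eq. (1). Set $A=U$ if $U\le m$ and $A=1$ otherwise. Then $A$ has distribution $\boldsymbol Q_m$, and the expected loss is $\varepsilon_m$. □

## 4. Evaluation

We first compare the three routes to Theorem 1. Each uses the source coding inequality, and they differ in what else they need.

The proof in Ref. (1) reduces the problem to one leaf per action (Lemmas 2 and 3 there). It invokes concave flow theory to exclude split flows (Lemma 4). Three rerouting arguments then show that all errors go to one action, that this can be action 1, and that the errors occur in the least probable states (Lemmas 5–7).

The route through Refs. (3)–(5) passes from the entropy of the leaf to that of the action. It bounds $D$ below by the variational distance $\delta$ between the distributions of $U$ and $A$. It next finds the least entropy within distance $\delta$, for instance by a majorization theorem and the Schur concavity of entropy. Finally, concavity in $\delta$ on each interval $[\varepsilon_{m+1},\varepsilon_m]$ moves the minimum to an endpoint.

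The present proof replaces all these steps by the three-line estimate in Lemma 1. It analyzes no minimizer and uses no property of entropy other than Eq. (2). The index $m$ is read directly from the tree: it counts the actions that have a leaf at most $\rho$ levels below the shallowest leaf.

Because Eq. (4) retains integer depths, it also shows how tight the bound is. Let $L(\boldsymbol p)$ be the least expected length of a $b$-ary prefix-free code for $\boldsymbol p$, that is, the Huffman length (7). A single symbol is coded by the empty word. Put
$$F_\rho(\boldsymbol Q)=\min_{1\le m\le K}\bigl[L(\boldsymbol Q_m)+\rho\,\varepsilon_m\bigr].\tag{5}$$

**Theorem 3:** Under the assumptions of Sect. 2, every decision tree satisfies
$$C\ge F_\rho(\boldsymbol Q)\ge G_\rho(\boldsymbol Q).$$
For every $\boldsymbol Q$, $b$ and $\rho$, there are a set of deterministic tests and a tree using them with $C=F_\rho(\boldsymbol Q)$.

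*Proof:* The paths to the $m$ leaves in Eq. (4) form a prefix-free code, so the sum there is at least $L(\boldsymbol Q_m)$. This gives the first inequality. The second follows from Eq. (2).

Now take $m$ attaining the minimum in Eq. (5) and an optimal code $w_1,\dots,w_m$ for $\boldsymbol Q_m$. Set $w_k=w_1$ for $k>m$. Form the $b$-ary tree whose internal nodes are the proper prefixes of these words. Give each internal node $v$ its own test. In state $k$, this test returns the digit following $v$ in $w_k$ if $v$ is a proper prefix of $w_k$, and returns $0$ otherwise.

Label the leaf $w_k$ with $k$ for $k\le m$, and label the other leaves arbitrarily. Every state $k$ reaches $w_k$, so $W=L(\boldsymbol Q_m)$ and $D=\varepsilon_m$. □

This tree also lies in the model of Ref. (1). Deterministic tests are repeatable and are independent given the state. The leaf actions are optimal, since a better labeling would have cost below $F_\rho(\boldsymbol Q)$.

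The improvement can be strict. For $b=2$, $\boldsymbol Q=(0.9,0.1)$ and $\rho=8$, we have $G_\rho(\boldsymbol Q)\approx0.469$ and $F_\rho(\boldsymbol Q)=0.8$. A related exact tradeoff between immediate guessing and Huffman coding appears in Yavas's work (9) on feedback codes for the binary erasure channel.

## 5. Conclusion

For unit-time tests and Hamming loss, the Ohta–Kanaya bound rests on one observation. A correct decision costs at least the depth of the shallowest leaf bearing the true state, and a wrong decision costs at least the least leaf depth plus $\rho$. Sorting these costs produces the distribution $\boldsymbol Q_m$, and the source coding inequality finishes the proof. The same estimate evaluates the entropy relaxation and gives the best bound depending only on $\boldsymbol Q$, $b$ and $\rho$.

The argument uses the fact that all errors have the same loss. Other loss functions are not treated here.

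## Appendix

We recall the textbook proofs of the two facts quoted in Sect. 2.

Descend from the root of a $b$-ary tree, choosing each branch with probability $1/b$. A given leaf of depth $\lambda$ is reached with probability $b^{-\lambda}$. Arrivals at distinct leaves are disjoint events, which gives Kraft's inequality.

For Eq. (2), the inequality $\ln x\le x-1$ gives
$$\Bigl(H(\boldsymbol p)-\sum_k p_k\lambda_k\Bigr)\ln b=\sum_{k:\,p_k>0}p_k\ln\frac{b^{-\lambda_k}}{p_k}\le\sum_k b^{-\lambda_k}-1\le0.\qquad\square$$
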